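# How many rounds of aggregation does a single-index model need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sample of size $n$ from a single-index model is split into blocks of size $\tilde n\le\sqrt n$. An initial value within $\tilde n^{-1/2}$ of the index coefficient is then refined over several rounds of communication. We study how fast this refinement can be when the data are bounded, the errors may be heteroscedastic, and the link and the conditional density of one covariate have $s\ge2$ bounded derivatives. We construct a procedure whose order of convergence is arbitrarily close to $2s$, and prove a lower bound for all protocols with short messages. Suppose that $\tilde n=n^c$ and that each block may send $b\log_2n$ bits, $b\ge1$. Then root-$n$ estimation takes exactly $\lceil\log(1/c)/\log(2s)\rceil$ rounds, provided that this ratio is not an integer and the fixed dimension is large enough. The same number of rounds gives the limit law of pooled least squares. In every fixed dimension, the number of rounds is determined to within five. In a regime with small blocks, and with dimension and bit budget of order $\log n$, polynomial accuracy takes $(1+o(1))\log\log n/\log(2s)$ rounds.

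**KEYWORDS** Single-index model; divide-and-conquer method; round complexity; minimax lower bound

## 1. Introduction

We consider the single-index model

$$Y=g_0(X_1+W^\top\gamma_0)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\tag{1}$$

where $X=(X_1,W^\top)^\top$, $W\in\mathbb R^d$, and the coefficient of $X_1$ is set to one for identifiability. The link $g_0$ and the law of $X$ are unknown, and the target is $\gamma_0$. With all $n$ observations on one machine, semiparametric least squares estimates $\gamma_0$ at rate $n^{-1/2}$ (Ichimura, 1993).

When the data are stored in $M$ blocks of size $\tilde n=n/M$, averaging local estimators does not reduce their bias, and so it restricts $M$. The usual remedy is to refine an initial estimator over several rounds; see Jordan et al. (2019), Chen et al. (2019) and Chen et al. (2024). For model (1), Jiang and Peng (2023) proposed a method of this kind and prescribed $1+\log(\log n/\log\tilde n)/\log2$ rounds. Such doubly logarithmic counts come from the analysis of particular Newton-type algorithms. They do not tell us whether the statistical problem itself requires the rounds.

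The lower bounds known to us do not answer this question. Duchi et al. (2014) and Braverman et al. (2016) bound the number of bits. Dagan and Feldman (2020) and Acharya et al. (2022) separate non-interactive from interactive protocols in other problems. The multi-round bounds of Arjevani and Shamir (2015) concern convex optimization and restrict the form of the algorithm. Joseph et al. (2020) derive a hierarchy of rounds under local privacy from pointer chasing. For a two-party density estimation problem, Liu (2021) conjectured that the number of rounds must diverge.

This paper shows that the doubly logarithmic count is intrinsic to model (1) when messages are short, and identifies its base. Under conditions (C1)–(C5) below, with $s$ derivatives and $o(\log\tilde n)$ bits per covariate from each block, the best error after a fixed number $Q$ of rounds is

$$\tilde n^{-(2s)^Q/2+o(1)}$$

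as long as this is polynomially larger than $n^{-1/2}$. Thus the optimal order of convergence is four when there are two derivatives. The lower bound allows arbitrary local computation, unlimited broadcasts, shared randomness and reuse of data.

The lower bound rests on a nested disguise. A small oscillation in the link, combined with an oscillation of the same frequency in the covariate density, makes a model with one index look like a model with another. To detect the oscillation, a protocol must already know its direction accurately. We stack $Q$ such disguises so that each direction is learned only after the preceding disguise has been removed.

Several ingredients come from elsewhere. Perturbing two nuisance functions in phase appears in Robins et al. (2009). Correcting a low-frequency discrepancy by ever faster oscillations is the idea of Nash (1954). Our near-orthogonality argument is of the kind used for statistical queries (Kearns, 1998; Feldman et al., 2017), and the induction over rounds is in the spirit of Nisan and Wigderson (1993).

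Section 2 gives the procedure and the main results, and Section 3 contains final remarks. All proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Protocols and the refinement method

The $n$ observations are i.i.d. and form blocks $S_1,\dots,S_M$ of size $\tilde n$. A centre holds $S_1$ and an initial value $\hat\gamma^0$.

A *$(Q,B)$-protocol* has $Q$ rounds. In each round the centre broadcasts an arbitrary message, which specifies how many bits each block is to return. The other blocks reply simultaneously, using their own data and all broadcasts so far. Each block sends at most $B$ bits in total. Private and shared randomness are allowed. After the last round, the centre outputs an estimator.

We now describe one round of our method. Put $U_\gamma=X_1+W^\top\gamma$. For $V\in\mathcal V=\{1,Y,W_i,YW_i:i\le d\}$, let $h_V(u,\gamma)$ be $E[V\mid U_\gamma=u]$ times the density of $U_\gamma$ at $u$. Write $h_W$ and $h_{YW}$ for the corresponding vectors. For a weight $\omega$, define

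$$\Psi_\omega(\gamma)=\int_{-\pi}^{\pi}\omega(u)\,(h_1h_{YW}-h_Yh_W)(u,\gamma)\,du.\tag{2}$$

The integrand equals $\omega h_1^2\operatorname{Cov}(W,Y\mid U_\gamma=u)$, so $\Psi_\omega(\gamma_0)=0$. Density weighting removes denominators, as in Powell et al. (1989). It also makes (2) a quadratic functional, whose truncation bias is the square of an approximation error, as in Laurent (1996).

Let $\tilde\gamma$ be the current estimate and $r$ a bound on its error. The Fourier coefficients of $h_V(\cdot,\gamma)$ are $c_{V,k}(\gamma)=E[Ve^{-ikU_\gamma}]$. The blocks supply estimates $\hat\theta_{V,k,a}$ of

$$\theta_{V,k,a}=E[VW^ae^{-ikU_{\tilde\gamma}}],\qquad |k|\le K,\quad |a|\le J,$$

where $a$ is a multi-index. The centre forms

$$\hat c_{V,k}(\gamma)=\sum_{|a|\le J}\frac{(-ik)^{|a|}(\gamma-\tilde\gamma)^a}{a!}\hat\theta_{V,k,a},\tag{3}$$

$$\hat h_V(u,\gamma)=\frac1{2\pi}\sum_{|k|\le K}\hat c_{V,k}(\gamma)e^{iku}.\tag{4}$$

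Write $\|F\|_{C^s}=\sum_{j\le s}\|F^{(j)}\|_\infty/j!$. Among $2\pi$-periodic functions with $\|\omega\|_{C^s}\le\ell$, the weight $\hat\omega$ minimizes

$$\hat R(\omega)=\int_{-\pi}^{\pi}\big\{\omega^2\hat h_1^3-2\omega(\hat h_Y'\hat h_1-\hat h_Y\hat h_1')\big\}(u,\tilde\gamma)\,du.\tag{5}$$

Let $\hat\Psi_\omega$ be (2) with $\hat h$ in place of $h$. The new estimate is

$$\hat\gamma=\arg\min_{\|\gamma-\tilde\gamma\|\le2r}\|\hat\Psi_{\hat\omega}(\gamma)\|.\tag{6}$$

In both minimizations, any measurable choice within $1/n$ of the infimum will do. Expansion (3) is accurate for $K$ almost as large as $1/r$, and the bias is of order $K^{-2s}$. This explains the order $2s$. The tuning parameters are given in Section 2.3.

### 2.2. Asymptotic properties and the necessary number of rounds

Let $U=U_{\gamma_0}$, $\mu(u)=E[W\mid U=u]$ and $\tilde W=g_0'(U)\{W-\mu(U)\}$. Define $\Sigma=E[\tilde W\tilde W^\top]$ and $\Omega=E[\varepsilon^2\tilde W\tilde W^\top]$. Fix an integer $s\ge2$ and a constant $H$. We use the following conditions.

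**(C1)** $|Y|\le1$ and $\|W\|\le1$. Given $W=w$, $X_1$ has a density $f(\cdot\mid w)$ that vanishes outside $[-1,1]$ and satisfies $\|f(\cdot\mid w)\|_{C^s(\mathbb R)}\le H$.

**(C2)** Model (1) holds and $\|g_0\|_{C^s(\mathbb R)}\le H$.

**(C3)** The smallest eigenvalue of $\Sigma$ is at least $1/(Hd)$.

**(C4)** $\|\hat\gamma^0\|\le1$ and $\|\hat\gamma^0-\gamma_0\|\le\tilde n^{-1/2}$.

**(C5)** $\tilde n\le\sqrt n$, $\log\tilde n/\log\log n\to\infty$, $1\le d\le\log^2n$ and $\log_2n\le B\le\log^2n$.

Let $\mathcal P_n$ be the set of pairs of a law and an initial value that satisfy (C1)–(C4).

**Remark 2.1.** The covariates in $W$ may be discrete. The link need not be monotone, and the index density need not be bounded below. The factor $1/d$ in (C3) reflects the scaling $\|W\|\le1$. Condition (C4) corresponds to the initial estimator assumed by Jiang and Peng (2023). Condition (C5) implies $M\ge\sqrt n$, which is the regime that motivates iterative methods.

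**Theorem 2.1.** *Suppose (C1)–(C5) hold. Fix $\kappa\in[2s-\frac12,2s)$ and let $1\le Q\le\log\log n$. The algorithm of Section 2.3 has the following properties, uniformly over $\mathcal P_n$. In both cases, for large $n$, each block replies at most once and sends at most $\log_2n$ bits.*

*(i) Without Step 4, there is a constant $C$ such that, with probability tending to one,*

$$\|\hat\gamma^Q-\gamma_0\|\le\tilde n^{-\kappa^Q/2}+n^{-1/2}\log^Cn.$$

*(ii) Suppose that $d$ and $Q$ are fixed, $\log\tilde n/\log n\to c$ and $\kappa^Qc>1$. With Step 4,*

$$\hat\gamma^Q-\gamma_0=\Sigma^{-1}\frac1n\sum_{i=1}^n\tilde W_i\varepsilon_i+o_p(n^{-1/2}).$$

*In particular, for a fixed law, $\sqrt n(\hat\gamma^Q-\gamma_0)\xrightarrow{L}N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.*

The covariance in (ii) is that of untrimmed semiparametric least squares on the pooled data.

**Remark 2.2.** We do not use the theorem of Jiang and Peng (2023). Their algorithm requires kernel sums at all $n$ index values from each block, which exceeds our budget. Moreover, their update uses the uncentred matrix $\Sigma_u=E[g_0'(U)^2WW^\top]$. A formal expansion of its population version has derivative $I-\Sigma_u^{-1}\Sigma$ at $\gamma_0$. This points to linear convergence unless $g_0'(U)\mu(U)=0$ almost surely.

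The main result is the converse. Define

$$\Lambda=\log\tilde n+\frac8d\log(n2^B)+24\log\log n.$$

**Theorem 2.2.** *Suppose (C5) holds and $H\ge H_0(s)$, a sufficiently large constant. Let $Q\ge1$ satisfy $(2s)^Q\Lambda\le\log n$.*

*(i) For every sequence of $(Q,B)$-protocols,*

$$\sup_{\mathcal P_n}P\Big(\|\hat\gamma-\gamma_0\|\ge\exp\{-(2s)^Q\Lambda/2\}\Big)\to1.\tag{7}$$

*(ii) Suppose instead that in each round the centre chooses up to $2^B$ functions of a block, with values in $[-1,1]$, and is told their expectations with errors of at most $2^{-B}$. Then (7) holds for some choice of these errors.*

*Both statements remain true if $Y$ is binary and the link, which may depend on $n$, is known and increasing on the range of the index.*

Part (ii) applies to methods that aggregate polynomially many gradients, Hessians or kernel sums, provided that they tolerate errors of the stated size.

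**Corollary 2.3.** *Suppose (C5) holds and $H\ge H_0(s)$. In (i) and (ii), fix $d$, $b\ge1$ and $c\in(0,\frac12]$, and let $B=\lceil b\log_2n\rceil$ and $\log\tilde n/\log n\to c$. Let $Q^*$ be the least $Q\ge1$ for which $(Q,B)$-protocols attain error $O_p(n^{-1/2})$ uniformly over $\mathcal P_n$.*

*(i) Suppose that $\log_{2s}(1/c)$ is not an integer, and let $Q_0$ be its integer part. If $d>8(1+b)/\{(2s)^{-Q_0}-c\}$, then*

$$Q^*=\left\lceil\frac{\log(1/c)}{\log(2s)}\right\rceil,$$

*and $Q^*$ rounds suffice for the expansion in Theorem 2.1(ii).*

*(ii) For every $d$, we have $x\le Q^*\le x+5$, where*

$$x=\max\Big\{0,\ \log_{2s}\frac1{c+8(1+b)/d}\Big\}.$$

*(iii) Suppose instead that $B=O(d)$ and $\log\tilde n=(\log n)^{o(1)}$, and fix $\epsilon\in(0,1)$. Then $(1+\epsilon)\log\log n/\log(2s)$ rounds suffice for error $n^{-1/2}\log^Cn$. With at most $(1-\epsilon)\log\log n/\log(2s)$ rounds, no protocol attains error $O_p(n^{-a})$ uniformly, for any $a>0$.*

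### 2.3. Algorithm

Set

$$\eta=\frac{2s-\kappa}{4s},\quad J=\lceil2s/\eta\rceil,\quad\nu=(\log\log n)^{-2},\quad\ell=(d\log\log n)^{8s},\quad r_q=\max\{\tilde n^{-\kappa^q/2},n^{-1/7}\}.$$

For each $k$, the real and imaginary parts of the $\theta_{V,k,a}$ form $D\le4(d+1)^{J+1}$ real numbers. The following steps are performed for $q=1,\dots,Q$. Block $S_1$ is not used.

**Step 1:** Put $\tilde\gamma=\hat\gamma^{q-1}$, $r=r_{q-1}$ and $K=\lfloor r^{\eta-1}\rfloor$. Broadcast $\tilde\gamma$.

**Step 2:** For $0\le k\le K$, assign $\lfloor\nu M/\{2D(1+k)^2\}\rfloor$ unused blocks to each of the $D$ numbers. Each block sends the corresponding sample mean, rounded randomly and without bias to an adjacent point of $\tilde n^{-1/2}\mathbb Z$. Average the replies to obtain $\hat\theta_{V,k,a}$. Use complex conjugation for negative $k$.

**Step 3:** Compute $\hat\omega$ from (3)–(5).

**Step 4 (optional, last round only):** Put $L=\lfloor\sqrt{\log n}\rfloor$. Every unused block computes the real and imaginary parts of its sample means of $Ve^{-ikU_{\tilde\gamma}}$, for $V\in\mathcal V$ and $0\le k\le L$. It rounds them without bias to integer multiples of $\tilde n^{-1/2}/\log n$, and sends these integers modulo $\lceil\log^3n\rceil$. The centre decodes each as the compatible value nearest to its estimate from Step 2. It then replaces $\hat\theta_{V,k,0}$, $|k|\le L$, by the averages of the decoded values. This is modulo quantization with side information; see Mayekar et al. (2021).

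**Step 5:** Compute $\hat\gamma^q$ from (3), (4) and (6).

## 3. Final remarks

With short messages, a doubly logarithmic number of rounds is necessary for fitting model (1), and the base of the outer logarithm is twice the smoothness.

The restriction on message length is essential. If $b$ is of order $d$, so that a block can send a whole observation with polynomial precision, Corollary 2.3(ii) gives a bounded number of rounds. We have not determined the exact count in small dimensions or at the integer values excluded from Corollary 2.3(i). The lower bound uses heteroscedastic errors, and we make no claim for errors independent of $X$. The procedure is designed to attain the bound asymptotically, and its finite-sample behaviour has not been studied.

## Appendix

Throughout, $n$ is sufficiently large. Constants depend only on $s$, $H$ and $\kappa$, except where other quantities are declared fixed. By (C5), every fixed positive power of $\tilde n$ dominates every fixed power of $\log n$.

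### A.1. Proof of Theorem 2.1

Let $\Pi_K$ be the Fourier projection onto frequencies $|k|\le K$, and let $\mathcal B=\{\gamma:\|\gamma-\tilde\gamma\|\le2r\}$. We first prove a deterministic lemma.

**Lemma A.1.** *Let $\|\tilde\gamma-\gamma_0\|\le r$. Suppose that the coefficient estimates used in (5), and those used in (6), satisfy*

$$|\hat c_{V,k}(\gamma)-c_{V,k}(\gamma)|\le(1+|k|)\delta\qquad(V\in\mathcal V,\ |k|\le K,\ \gamma\in\mathcal B),$$

*where $\delta\ge n^{-1/2}$ and $\ell^2(r+K^{-1}+K^{5/2}\delta)=o(d^{-2})$. Then*

$$\|\hat\gamma-\gamma_0\|\le Cd^{3/2}\ell\,(K^{-2s}+\delta+K^3\delta^2).$$

*Proof.* A change of variables gives

$$h_V(u,\gamma)=E[V^\circ f(u-W^\top\gamma\mid W)],$$

where $V^\circ$ is $V$ with $Y$ replaced by $g_0(u+W^\top(\gamma_0-\gamma))$. Hence, for $\gamma\in\mathcal B$, the function $h_V(\cdot,\gamma)$ is supported in $[-3,3]$ and has $C^s$ norm at most $C$. It is also Lipschitz in $\gamma$ as an element of $C^1$.

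*The population equation.* Write $h=h_1(\cdot,\gamma_0)$ for the density of $U$, and define $h_{WW^\top}$ in the same way as $h_W$. Expanding $g_0$ in $V^\circ$ gives

$$h_1h_{YW}-h_Yh_W=g_0'\,(h_1h_{WW^\top}-h_Wh_W^\top)(\gamma_0-\gamma)+O(\|\gamma-\gamma_0\|^2).$$

The matrix in parentheses is Lipschitz in $\gamma$ and equals $h^2\operatorname{Var}(W\mid U=u)$ at $\gamma_0$. Thus, for $\|\omega\|_{C^s}\le\ell$,

$$\Psi_\omega(\gamma)=\Sigma_\omega(\gamma_0-\gamma)+O(\ell\|\gamma-\gamma_0\|^2),\qquad\Sigma_\omega=E[(\omega hg_0')(U)\operatorname{Var}(W\mid U)].\tag{A1}$$

*The weight.* Let $R$ be (5) with $h_V(\cdot,\gamma_0)$ in place of $\hat h_V(\cdot,\tilde\gamma)$. Since $h_Y=g_0h$ at $\gamma_0$,

$$R(\omega)=\int(\omega h-g_0')^2h-\int g_0'^2h.$$

The Sobolev $H^1$ distance between $\hat h_V(\cdot,\tilde\gamma)$ and $h_V(\cdot,\gamma_0)$ is $O(r+K^{-1}+K^{5/2}\delta)$, and it controls the supremum distance. Therefore $\sup_\omega|\hat R-R|=o(d^{-2})$.

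Put $t=\ell^{-1/(2s)}$ and $\omega_t=g_0'h/(h^2+t)$. This function has Lipschitz constant at most $C/t$, and

$$(\omega_th-g_0')^2h=\frac{g_0'^2t^2h}{(h^2+t)^2}\le C\sqrt t.$$

Convolve $\omega_t$ with a smooth, compactly supported kernel of bandwidth $t^2$. This changes it by $O(t)$ and gives $C^s$ norm at most $Ct^{1-2s}\le\ell$. Since $\sqrt t=(d\log\log n)^{-2}$, comparison with this weight yields

$$\int(\hat\omega h-g_0')^2h=o(d^{-2}),\qquad\|\Sigma_{\hat\omega}-\Sigma\|=o(d^{-1}).\tag{A2}$$

By (C3) and (A1), $\|\Psi_{\hat\omega}(\gamma)\|\ge\|\gamma-\gamma_0\|/(2Hd)$ on $\mathcal B$.

*The estimated equation.* Write $\hat h_V=h_V-\tau_V+\zeta_V$, where $\tau_V=(I-\Pi_K)h_V$. Then $\|\tau_V\|_2\le CK^{-s}$ and $\|\zeta_V\|_2^2\le CK^3\delta^2$. For $V,V'\in\mathcal V$, orthogonality gives

$$\int\omega h_{V'}\tau_V=\int\{(I-\Pi_K)(\omega h_{V'})\}\tau_V=O(\ell K^{-2s}).$$

Consequently, uniformly in $\gamma$ and $\omega$,

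$$\hat\Psi_\omega-\Psi_\omega=\Phi_\omega+O\{\sqrt d\,\ell(K^{-2s}+K^3\delta^2)\},\tag{A3}$$

where

$$\Phi_\omega=\int\omega\,(\zeta_1h_{YW}+h_1\zeta_{YW}-\zeta_Yh_W-h_Y\zeta_W).$$

The Fourier coefficients $b_k$ of any $\omega h_V$ satisfy

$$\sum_k(1+|k|)^4|b_k|^2\le C\ell^2.\tag{A4}$$

By Cauchy–Schwarz, $\sum_k(1+|k|)|b_k|\le C\ell$, so $\|\Phi_\omega\|\le C\sqrt d\,\ell\delta$. Finally, (6) and $\Psi_{\hat\omega}(\gamma_0)=0$ give

$$\|\Psi_{\hat\omega}(\hat\gamma)\|\le2\sup_{\mathcal B}\|\hat\Psi_{\hat\omega}-\Psi_{\hat\omega}\|+1/n.$$

The lemma follows. ∎

**Proof of part (i).** Each round uses at most $\nu M$ blocks, and $Q\nu\to0$. Since $K^2\le n^{2/7}$ and $M\ge\sqrt n$, all allocations in Step 2 tend to infinity. A reply takes at most $2\sqrt{\tilde n}+3$ values, so it fits in $\log_2n$ bits.

Condition on the previous rounds and suppose $\|\tilde\gamma-\gamma_0\|\le r$. The blocks used in this round are fresh. By Hoeffding's lemma, the real and imaginary parts of $\hat\theta_{V,k,a}-\theta_{V,k,a}$ are centred and sub-Gaussian, with variance proxy at most

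$$CD(1+|k|)^2/(\nu n).\tag{A5}$$

Let $N_k=\max_V\sum_a|\hat\theta_{V,k,a}-\theta_{V,k,a}|$. On $\mathcal B$ we have $|k|\,\|\gamma-\tilde\gamma\|\le2r^\eta\le1$. Taylor's theorem and $\eta J\ge2s$ give

$$|\hat c_{V,k}(\gamma)-c_{V,k}(\gamma)|\le N_k+Cr^{2s}.\tag{A6}$$

By (A5) and a union bound, the coefficient condition of Lemma A.1 holds with probability at least $1-1/n$, for $\delta=(r^{2s}+n^{-1/2})\log^Cn$.

Because $K\le1/r\le n^{1/7}$, we have $K^3\delta\le(r+n^{-1/14})\log^Cn$. The remaining condition of the lemma therefore holds, and $K^3\delta^2\le\delta$. As $2s(1-\eta)>\kappa$,

$$\|\hat\gamma-\gamma_0\|\le(r^{2s(1-\eta)}+n^{-1/2})\log^Cn\le\tfrac12r^\kappa+n^{-1/2}\log^Cn.\tag{A7}$$

For $r=r_{q-1}$ this is at most $r_q$, so the argument can be iterated. The total failure probability is at most $Q/n$. Since $\kappa\ge7/2$, we have $r_{Q-1}^\kappa\le\tilde n^{-\kappa^Q/2}+n^{-1/2}$. This proves (i).

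**Proof of part (ii).** A reply in Step 4 has $O(L\log\log n)=o(\log n)$ bits. With probability tending to one, all block means in that step are within $\tilde n^{-1/2}\log n$ of their expectations, and so are the corresponding estimates from Step 2. Values with the same residue are at least $\tilde n^{-1/2}\log^2n$ apart. Thus all replies are decoded correctly with probability tending to one, and we may work with the rounded means themselves.

By Hoeffding's inequality, the updated coefficients still satisfy the conditions of Lemma A.1. In the last round $r^\kappa\le n^{-1/2}$. Hence (A7) gives $\|\hat\gamma^Q-\gamma_0\|\le n^{-1/2}\log^Cn$. The remainder in (A3) and the contribution of the Taylor remainder in (A6) are both $o(n^{-1/2})$. It remains to evaluate the rest of $\Phi_{\hat\omega}$.

By (A4), (A5) and Cauchy–Schwarz, the frequencies above $L$ contribute, uniformly in $\gamma$ and $\omega$, at most

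$$C\ell\Big(\sum_{L<|k|\le K}N_k^2k^{-4}\Big)^{1/2}=O_p\{\ell(L\nu n)^{-1/2}\}=o_p(n^{-1/2}).$$

For $|k|\le L$, the estimation errors in the terms of (3) with $a\ne0$ are multiplied by at most $2Lr$. Replacing $h_V(\cdot,\gamma)$ by $h_V(\cdot,\gamma_0)$ in $\Phi_{\hat\omega}$ likewise produces estimation errors multiplied by $O(\ell r)$. Since $r$ is polynomially small, both effects are $o_p(n^{-1/2})$. Rounding contributes $O_p(\ell n^{-1/2}/\log n)$.

Let $\mathbb P$ be the empirical measure of the observations used in Step 4. We have shown that $\Phi_{\hat\omega}=(\mathbb P-P)\psi_n+o_p(n^{-1/2})$ uniformly on $\mathcal B$, where

$$\psi_n=F_{YW}+F_1YW-F_WY-F_YW,\qquad F_V=\Pi_L\{\hat\omega h_V(\cdot,\gamma_0)\}(U_{\tilde\gamma}).$$

Removing $\Pi_L$ and replacing $U_{\tilde\gamma}$ by $U$ changes $\psi_n$ by $O(\ell/L+\ell r)=o(1)$ in supremum norm. The resulting function is

$$(\hat\omega h)(U)\{W-\mu(U)\}\{Y-g_0(U)\}.$$

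By (A2), $\psi_n$ therefore converges to $\tilde W\varepsilon$ in $L^2(P)$, in probability. Moreover, $\psi_n$ is independent of $\mathbb P$, which contains a fraction $1-o(1)$ of the sample. Chebyshev's inequality gives

$$(\mathbb P-P)\psi_n=Z_n+o_p(n^{-1/2}),\qquad Z_n=\frac1n\sum_{i=1}^n\tilde W_i\varepsilon_i.$$

Combining this with (A1) and (A3), we obtain, uniformly on $\mathcal B$,

$$\hat\Psi_{\hat\omega}(\gamma)=\Sigma_{\hat\omega}(\gamma_0-\gamma)+Z_n+O(\ell\|\gamma-\gamma_0\|^2)+o_p(n^{-1/2}).$$

This is $o_p(n^{-1/2})$ at $\gamma_0+\Sigma_{\hat\omega}^{-1}Z_n$, a point that lies in $\mathcal B$ with probability tending to one. It is therefore $o_p(n^{-1/2})$ at $\hat\gamma^Q$, where the quadratic term is also $o_p(n^{-1/2})$. The expansion now follows from (A2), and the limit law from the central limit theorem. ∎

### A.2. Proof of Theorem 2.2

**Step 1: Scales.** Take $\hat\gamma^0=0$. Put

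$$T=\log^7n,\qquad\Gamma=2T(n2^B)^{3/d},\qquad k_0=1,\qquad\delta_0=\frac{\tilde n^{-1/2}}{\log n},$$

and, for $1\le q\le Q$,

$$k_q=\frac\Gamma{\delta_{q-1}},\qquad\alpha_q=\frac{k_q^{-s}}{\log n},\qquad\delta_q=\alpha_q^2.$$

Solving this recursion and using $2s\ge4$ gives

$$\log(1/\delta_Q)\le(2s)^Q\{\log(1/\delta_0)+\tfrac43\log\Gamma+\tfrac23\log\log n\}.$$

The expression in braces is at most $\Lambda/2-\log\log n+1$. Hence

$$\delta_Q/\log n\ge\exp\{-(2s)^Q\Lambda/2\}\ge n^{-1/2}.\tag{A8}$$

We also have $Q\le\log\log n$, $k_q\ge\Gamma k_{q-1}$, $\delta_q\le\delta_{q-1}/2$ and $k_q\delta_q\le1/2$. The last inequality includes $q=0$.

**Step 2: The nested models.** Let $\varphi$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Let $\lambda$ be the law under which $X_1,\sqrt dW_1,\dots,\sqrt dW_d$ are i.i.d. with density $\varphi$, and $Y$ is an independent uniform sign. Let $P_*$ have density $p_*=1+y\sin(x_1)/4$ with respect to $\lambda$.

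Draw $v_0,\dots,v_Q$ independently, with $v_q$ uniform on the centred ball of radius $\delta_q$ in $\mathbb R^d$. Put $\vartheta_{-1}=0$, $\vartheta_q=v_0+\dots+v_q$ and $U_q=x_1+w^\top\vartheta_q$. Starting from $G_0(u)=\sin(u)/4$ and $\rho_0=1$, define

$$G_q(u)=G_{q-1}(u)+\alpha_q\cos(k_qu),$$

$$A_q=\frac2{\alpha_q}\{G_{q-1}(U_{q-1})-G_{q-1}(U_q)\},\qquad\rho_q=\rho_{q-1}\{1+A_q\cos(k_qU_q)\}.$$

For $q\ge0$, let $p_q=\rho_q\{1+yG_q(U_q)\}$, and let $P_q$ be the probability law proportional to $p_q\,d\lambda$. Under $P_q$, model (1) holds with link $G_q$ and coefficient $\vartheta_q$. The link does not depend on the vectors $v_j$.

The choice of $A_q$ and the identity $2\cos^2z=1+\cos2z$ give

$$\Delta_q:=p_q-p_{q-1}=\rho_{q-1}\Big[\{A_q+y\alpha_q+yA_qG_{q-1}(U_q)\}\cos(k_qU_q)+\tfrac12y\alpha_qA_q\cos(2k_qU_q)\Big].\tag{A9}$$

Thus the two densities differ only by rapidly oscillating terms, although their index coefficients differ by $v_q$.

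We check that $P_q$ is well defined and satisfies (C1)–(C4). First, $\|G_q-G_0\|_{C^s}\le CQ/\log n=o(1)$, which gives (C2). For $0\le j\le s$ we have $\|G_{q-1}^{(j+1)}\|_\infty\le Ck_{q-1}^j$. Hence, on $\|w\|\le1$,

$$|\partial_{x_1}^jA_q|\le C(\delta_q/\alpha_q)k_{q-1}^j=C\alpha_qk_{q-1}^j.$$

So $A_q\cos(k_qU_q)$ has $C^s$ norm in $x_1$ at most $C\alpha_qk_q^s=C/\log n$. This norm is submultiplicative, and therefore

$$\|\rho_q(\cdot,w)-1\|_{C^s}\le(1+C/\log n)^Q-1=o(1).$$

This proves positivity of $p_q$ and (C1). Condition (C4) follows from $\|\vartheta_q\|\le2\delta_0$. Since $\sum_j\alpha_j\le\delta_0$, we also have, on the support of $\lambda$,

$$|p_q/p_*-1|\le C\delta_0.\tag{A10}$$

On that support $|U_q|\le1.1$, so $G_q'(U_q)\ge1/10$. For a unit vector $e$,

$$e^\top\Sigma e\ge10^{-2}\inf_{|m|\le1}E_{P_q}\{e^\top W-m(U_q)\}^2.$$

By (A10) and the Lipschitz continuity of $\varphi$, the law of $(U_q,W)$ under $P_q$ is within $O(\delta_0)=o(1/d)$ in total variation of the law of $(X_1,W)$ under $\lambda$. For the latter law, the infimum equals $d^{-1}\int x^2\varphi(x)\,dx$. This proves (C3) for $H\ge H_0(s)$.

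**Step 3: A fixed statistic rarely detects level $q$.**

**Lemma A.2.** *Fix $1\le q\le Q$, the vectors $v_0,\dots,v_{q-2}$, and a function $\psi$ of a block with $|\psi|\le1$. Then*

$$E_{v_{q-1},v_q}\big(P_q^{\tilde n}\psi-P_{q-1}^{\tilde n}\psi\big)^2\le\chi:=C(n2^B)^{-3}.$$

*Proof.* Call a quantity *negligible* if it is uniformly $O\{\exp(-c'\log^{5/2}n)\}$ for some $c'>0$. Negligible quantities remain so after multiplication by $\exp\{O(\log^2n)\}$. In particular, they are $o\{(n2^B)^{-3}\}$.

The functions $\varphi(x)$ and $\varphi(x)/\{1\pm\sin(x)/4\}$ have compact support, and their $j$th derivatives are bounded by $C^{j+1}(j!)^2$. Repeated integration by parts shows that their Fourier transforms are $O\{\exp(-c'|t|^{1/2})\}$. If $\tau\in\mathbb R^d$, some coordinate of $\tau/\sqrt d$ has modulus at least $\|\tau\|/d$. Since $T/d\ge\log^5n$ and $\lambda$ is a product law, we obtain the following fact.

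> **(F)** For either value of $y$, the integral of $e^{i(tx_1+\tau^\top w)}$ against the $X$-marginal of $\lambda$, with or without the weight $1/p_*$, is negligible if $|t|\ge T$ or $\|\tau\|\ge T$.

Call $e^{\pm ik_lU_j}$ a *wave* if $0\le j\le q$ and $0\le l\le\min(j,q-1)$. Its frequency $(t,\tau)=\pm k_l(1,\vartheta_j)$ satisfies

$$|t|\le k_{q-1},\qquad\|\tau-t\vartheta_{q-2}\|\le1.$$

Indeed, the last norm is at most $2k_j\delta_{j+1}$ if $j\le q-2$, and at most $2k_{q-1}\delta_{q-1}$ otherwise.

Call a function *slow* if, for each $y$, it is a linear combination of products of at most $2q$ waves, with coefficients of absolute sum at most $(Cn)^Q$. By (A8), $1/\alpha_j\le n^{1/4}$. The definitions and (A9) then show that $p_{q-1}$ is slow and that

$$\Delta_q=\sum_{a\in\{\pm1,\pm2\}}F_ae^{iak_qU_q},\qquad F_a\text{ slow}.$$

Use primes for objects built from the same $v_0,\dots,v_{q-2}$ and an independent copy of $(v_{q-1},v_q)$. Every frequency in the product of a slow function and a primed slow function satisfies

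$$|t|\le4Qk_{q-1},\qquad\|\tau-t\vartheta_{q-2}\|\le4Q.\tag{A11}$$

Write $\langle F,F'\rangle=\int FF'/p_*\,d\lambda$. Since $k_q-4Qk_{q-1}\ge k_q/2\ge T$, fact (F) shows that $\int\Delta_q\,d\lambda$, $\langle\Delta_q,p_{q-1}'\rangle$ and $\langle p_{q-1},\Delta_q'\rangle$ are negligible. Applying the first conclusion at every level shows that each $p_j$ has mass one up to a negligible error.

In $\langle\Delta_q,\Delta_q'\rangle$, the terms with $a+a'\ne0$ are negligible for the same reason. The remaining terms have frequencies

$$\big(t,\ \tau+ak_q(\vartheta_q-\vartheta_q')\big),$$

with $(t,\tau)$ as in (A11). If $|t|\ge T$, fact (F) applies. If $|t|<T$, then $\|\tau\|\le2T\delta_0+4Q\le T$, so (F) applies whenever $k_q\|\vartheta_q-\vartheta_q'\|\ge2T$. Thus $\langle\Delta_q,\Delta_q'\rangle$ is negligible outside the event

$$\mathcal E=\{k_q\|\vartheta_q-\vartheta_q'\|<2T\}.$$

Given all variables except $v_{q-1}'$, the vector $\vartheta_q'$ is uniform on a ball of radius $\delta_{q-1}$. The conditional probability of $\mathcal E$ is therefore at most $(2T/\Gamma)^d=(n2^B)^{-3}$.

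Let $\mathcal D=(p_q^{\otimes\tilde n}-p_{q-1}^{\otimes\tilde n})/p_*^{\otimes\tilde n}$, and let $(\cdot,\cdot)$ be the inner product of $L^2(P_*^{\tilde n})$. Then

$$(\mathcal D,\mathcal D')=\langle p_q,p_q'\rangle^{\tilde n}-\langle p_q,p_{q-1}'\rangle^{\tilde n}-\langle p_{q-1},p_q'\rangle^{\tilde n}+\langle p_{q-1},p_{q-1}'\rangle^{\tilde n}.$$

By (A10) and the estimate of the masses, each of the four brackets is $1+O(\delta_0^2)$, and so lies in $[0,1+1/\tilde n]$. Outside $\mathcal E$, the brackets differ from one another by negligible amounts. Hence $(\mathcal D,\mathcal D')$ is always bounded and is negligible outside $\mathcal E$. For every value of the unprimed variables,

$$E'|(\mathcal D,\mathcal D')|\le C(n2^B)^{-3}.$$

Put $z=(\psi,\mathcal D)$. Cauchy–Schwarz, symmetry and $|zz'|\le(z^2+z'^2)/2$ give

$$Ez^2=(\psi,E[z\mathcal D])\le\{E[zz'(\mathcal D,\mathcal D')]\}^{1/2}\le\{C(n2^B)^{-3}Ez^2\}^{1/2}.$$

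Therefore $Ez^2\le C(n2^B)^{-3}$. Normalizing $p_q$ and $p_{q-1}$ changes $z$ by a negligible amount. ∎

**Step 4: Induction over rounds.** By (A10), the total variation distance between $P_Q^{\tilde n}$ and $P_*^{\tilde n}$ is $O(\sqrt{\tilde n}\,\delta_0)=o(1)$. We may therefore replace $S_1$ by an independent sample from $P_*$, at a cost of $o(1)$ in probability. Condition on this sample and on all random seeds. The protocol is now deterministic, and the bounds below do not depend on the conditioning.

A *transcript* $\pi$ is the list of replies in the first $q$ rounds. It determines the broadcasts. Let $\mathcal A_j(\pi)$ be the set of values of $S_j$ for which block $j$ gives its recorded replies to those broadcasts. Under any law $P$, the probability of $\pi$ is

$$\prod_{j=2}^MP^{\tilde n}\{\mathcal A_j(\pi)\}.\tag{A12}$$

Fix the data of all blocks other than $j$. At most $2^B$ transcripts can then occur, and each occurs exactly when $S_j\in\mathcal A_j(\pi)$. Consequently,

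$$E_P\big[1/P^{\tilde n}\{\mathcal A_j(\pi)\}\big]\le2^B.\tag{A13}$$

Let $\epsilon_q$ be the total variation distance between the laws of the $q$-round transcript under $P_q$ and under $P_{q-1}$, averaged over $v_0,\dots,v_q$. Put $\epsilon_0=0$. We claim that

$$\epsilon_q\le\epsilon_{q-1}+2M2^B\chi^{1/3}.\tag{A14}$$

A transcript of the first $q-1$ rounds determines at most $M2^B$ sets $\mathcal A_j$, one for each block and each possible reply in round $q$. Call this transcript *bad* if one of the sets satisfies

$$|P_q^{\tilde n}(\mathcal A_j)-P_{q-1}^{\tilde n}(\mathcal A_j)|>\chi^{1/3}.$$

Fix the transcript and $v_0,\dots,v_{q-2}$. By Lemma A.2 and Markov's inequality, it is bad with probability at most $M2^B\chi^{1/3}$ over $(v_{q-1},v_q)$.

For $q=1$ the transcript is empty, and this bound applies directly. For $q\ge2$, a transcript generated under $P_{q-2}$ is independent of $(v_{q-1},v_q)$ given the earlier vectors, so the same bound holds for it. Generating it under $P_{q-1}$ instead increases the probability by at most $\epsilon_{q-1}$.

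If the first $q-1$ rounds of $\pi$ are not bad, then

$$\Big[1-\prod_j\frac{P_q^{\tilde n}\{\mathcal A_j(\pi)\}}{P_{q-1}^{\tilde n}\{\mathcal A_j(\pi)\}}\Big]_+\le\sum_j\frac{\chi^{1/3}}{P_{q-1}^{\tilde n}\{\mathcal A_j(\pi)\}}.$$

The left side is always at most one. By (A12), its expectation under $P_{q-1}$ is the total variation distance in question. By (A13), the right side has expectation at most $M2^B\chi^{1/3}$. This proves (A14).

Since $M2^B\chi^{1/3}\le C/\tilde n$, we obtain $\epsilon_Q\le CQ/\tilde n\to0$.

Under $P_{Q-1}$, the pair $(\hat\gamma,\vartheta_{Q-1})$ is independent of $v_Q$. Hence $\hat\gamma$ lies within $\delta_Q/\log n$ of $\vartheta_Q$ with probability at most $(\log n)^{-d}$. Under $P_Q$, this probability, averaged over the $v_j$, is at most

$$(\log n)^{-d}+\epsilon_Q+o(1)=o(1).$$

Some value of $(v_0,\dots,v_Q)$ gives no more than the average. Together with (A8), this proves (i).

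**Step 5: Approximate expectations.** Treat $S_1$ and the random seeds as in Step 4. In round $q$, answer each query $\psi$ with $P_{q-1}^{\tilde n}\psi$. The queries of round $q$ then depend only on $v_0,\dots,v_{q-2}$. For each such query and each $q\le l\le Q$, Lemma A.2 gives

$$\Pr\big\{|P_l^{\tilde n}\psi-P_{l-1}^{\tilde n}\psi|>2^{-B}/Q\big\}\le Q^22^{2B}\chi.$$

By a union bound and telescoping, all answers are within $2^{-B}$ of the expectations under $P_Q$, except with probability at most $Q^42^{3B}\chi=o(1)$. If an answer would violate the tolerance, give exact answers from that point on.

Outside this exceptional event, the output coincides with a function of $v_0,\dots,v_{Q-1}$. The last argument of Step 4 now proves (ii). The final assertion of the theorem holds because all the laws $P_Q$ have a binary response and the same link $G_Q$, which is increasing on $[-1.1,1.1]$. ∎

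### A.3. Proof of Corollary 2.3

**Part (i).** Put $c^+=c+8(1+b)/d$, so that $\Lambda/\log n\to c^+$. By Theorem 2.2, $Q$ rounds cannot give the root-$n$ rate if $(2s)^Qc^+<1$. By Theorem 2.1(ii), with $\kappa$ close to $2s$, they give the stated expansion if $(2s)^Qc>1$. Hence

$$\log_{2s}(1/c^+)\le Q^*\le\lfloor\log_{2s}(1/c)\rfloor+1.\tag{A15}$$

The assumption on $d$ says that $(2s)^{Q_0}c^+<1$. Therefore $Q^*=Q_0+1$.

**Part (ii).** The lower bound is contained in (A15). For the upper bound, put $\beta=\min\{b/(d+2),1/8\}$ and add a preliminary round. Each of $\lfloor\nu M\rfloor$ blocks sends one observation, with each of its $d+2$ coordinates rounded to $\lfloor B/(d+2)\rfloor$ bits.

Let $\hat c_{V,k}(\gamma)$ be the empirical Fourier coefficients of these points. Use them in (4)–(6), with $\tilde\gamma=\hat\gamma^0$, $r=\tilde n^{-1/2}$ and $K=\lfloor n^{\beta/3}\rfloor$. Rounding changes a coefficient by $O\{(1+|k|)n^{-\beta}\}$. By Hoeffding's inequality on a $1/n$-net of $\mathcal B$, the sampling error is uniformly at most $n^{-1/4}\log^2n$, with probability tending to one. Lemma A.1 applies with $\delta=Cn^{-\beta}$ and gives error $O(\ell n^{-\beta})\le n^{-\beta/2}$.

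The proof of Theorem 2.1 uses (C4) only through the initial radius and the bound $\|\gamma_0\|\le1+o(1)$. We may therefore continue on fresh blocks, with $n^\beta$ in place of $\tilde n$ in the definition of $r_q$. This gives

$$Q^*\le\lfloor\log_{2s}(1/\beta)\rfloor+2.$$

If $\beta=1/8$, then $Q^*\le3$. Otherwise $8(1+b)/d\le48\beta$, so $c^+\le49\max(c,\beta)$. Combining the last display with (A15) gives $Q^*\le2+\log_{2s}(49/c^+)\le x+5$.

**Part (iii).** Here $\Lambda=(\log n)^{o(1)}$. If $Q\le(1-\epsilon)\log\log n/\log(2s)$, then $(2s)^Q\Lambda=o(\log n)$. Theorem 2.2 gives an error of at least $n^{-o(1)}$.

Conversely, choose $\kappa$ with $(1+\epsilon)\log\kappa>\log(2s)$, and take $Q=\lceil\log\log n/\log\kappa\rceil$. For large $n$, this is at most $(1+\epsilon)\log\log n/\log(2s)$, and it is at most $\log\log n$ because $\kappa\ge7/2$. Since $\tilde n^{-\kappa^Q/2}\le n^{-1/2}$, Theorem 2.1(i) completes the proof. ∎
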